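# A SHORT PROOF OF THE ALDROUBI–SUN–TANG THEOREM ON NON-UNIFORM AVERAGE SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be a shift-invariant subspace of $L^p(\mathbb R^d)$, $1\le p\le\infty$, with finitely many continuous generators in $W(L^1)$, and suppose that $V$ is the range of a bounded projection. Aldroubi, Sun and Tang showed that the approximation-projection algorithm recovers every $f\in V$, at a geometric rate, from sufficiently concentrated weighted averages taken on a sufficiently dense set. A short, self-contained proof is given. It covers the dilates of one integrable averaging function, as well as $L^1$-bounded families of averaging functions with small supports. The proof rests on a pointwise error bound in which the sampling points do not appear. It needs no $p$-frame theory and no estimates for convolutions of functions in amalgam norms.

*2020 Mathematics Subject Classification.* 94A20, 42C15, 46E15.

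*Key words and phrases.* Average sampling, shift-invariant space, oscillation, iterative reconstruction.

## 1. Introduction

Sampling theory asks when a function on $\mathbb R^d$ is determined by measurements made on a countable set $X=\{x_j:j\in J\}$, and how to compute the function from them. The question requires a model for the function. A standard model, which includes spline and wavelet spaces, is the shift-invariant space

$$V^p(\Phi)=\Big\{\sum_{k\in\mathbb Z^d}c_k\cdot\Phi(\cdot-k):\ c\in\ell^p(\mathbb Z^d;\mathbb C^r)\Big\}.\tag{1.1}$$

Here $\Phi=(\phi_1,\dots,\phi_r)$ and $c_k\cdot\Phi=\sum_i c_{ik}\phi_i$; see the survey [4]. When $X$ is irregular, one can form a rough approximation from the data, project it onto the model space, and repeat with the residual. This *approximation-projection* (A-P) algorithm is due to Feichtinger and Gröchenig for band-limited functions [9], and to Aldroubi and Feichtinger for shift-invariant spaces [3].

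### 1.1. Reconstruction from weighted averages

A physical device returns a weighted average of $f$ near $x_j$ rather than the value $f(x_j)$. Reconstruction from such averages was studied by Gröchenig for band-limited functions [12], by Sun and Zhou for splines [15], and by Aldroubi for $p=2$ and $r=1$ [2]. Aldroubi, Sun and Tang [6, Theorems 3.1 and 3.2] then proved geometric convergence of the A-P algorithm for all $p$ and $r$. They allowed redundant generators and, in the case of a single averaging function, unbounded support.

Later work treats sampled convolutions [7], perturbations of the sampling model [1], and reproducing kernel subspaces [13, 14]. The setting of [13] requires a projection given by a regular, localized integral kernel, whereas [6] allows any bounded projection. Zhang [16] extended the theorems of [6] to mixed Lebesgue spaces with compactly supported generators, following the same scheme of proof.

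In this paper we give a shorter proof of the two theorems of [6]. To explain the difference, let $\{\beta_j\}$ be a partition of unity adapted to $X$, and put

$$Q_Xg=\sum_j g(x_j)\beta_j,\qquad S_af(x)=\int f(x+at)\overline{\psi(t)}\,dt .$$

The task is to show that $I-Q_XS_a$ is small on $V^p(\Phi)$. The proofs in [6, 16] start from

$$I-Q_XS_a=(I-Q_X)+Q_X(I-S_a).$$

Since $Q_X$ is not bounded in the $L^p$-norm, the last term has to be estimated in a Wiener amalgam norm. This takes three further results: a bound for $Q_X$, a convolution relation for amalgams, and an approximate identity theorem in $W(L^1)$. These are Lemma 4.1, inequality (2.4) and Lemma 4.3 of [6]. We split in the other order:

$$I-Q_XS_a=(I-Q_X)S_a+(I-S_a).\tag{1.2}$$

The first term is bounded pointwise by an average of translates of the oscillation of $f$. The second contains no sampling, so it can be estimated in $L^p$, where translations are isometries. None of the three results is then needed. Moreover, the norm equivalences that [6] quotes from [4, 5] follow at once from the open mapping theorem, because a bounded projection is among the hypotheses.

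The individual tools are not new. Oscillation estimates are the method of [9, 3, 4]; see also [10, 13]. Our Lemma 4.1 is the known estimate from [3, 4], quoted in [6, Lemma 4.2], and we include its proof. Treating local averages through small displacements of the sampling points is discussed in [8, Section 9]. Smoothing first and discretizing afterwards is a familiar device in quasi-interpolation; see for example [11]. Our contribution is to use (1.2) to reduce the theorem of [6] to the one estimate already needed for point sampling.

Section 2 fixes notation. The two theorems are stated in Section 3.1. Sections 3.2 and 3.3 record what the argument gives for noisy data and for convergence rates. Section 4 contains the proofs, which use only textbook real and functional analysis.

## 2. Notations and preliminaries

Throughout, $1\le p\le\infty$, $|\cdot|$ is the Euclidean norm, and $\langle f,g\rangle=\int f\bar g$. For a measurable scalar- or vector-valued function $g$ on $\mathbb R^d$, set

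$$g^\#(k)=\operatorname*{ess\,sup}_{x\in k+[0,1]^d}|g(x)|\quad(k\in\mathbb Z^d),\qquad \|g\|_{W(L^p)}=\|g^\#\|_{\ell^p}.$$

The Wiener amalgam space $W(L^p)$ consists of the functions for which this norm is finite, and $W_0(L^p)$ is its subspace of continuous functions. Clearly

$$\|g\|_{L^p}\le\|g\|_{W(L^p)},\qquad \|g\|_{L^\infty}\le\|g\|_{W(L^p)}.\tag{2.1}$$

On the cube $m+[0,1]^d$ we have $|g(\cdot-k)|\le g^\#(m-k)$ almost everywhere, and everywhere if $g$ is continuous. Young's inequality for sequences therefore gives

$$\Big\|\sum_k|c_k|\,|g(\cdot-k)|\Big\|_{W(L^p)}\le\big\||c|*g^\#\big\|_{\ell^p}\le\|c\|_{\ell^p}\|g\|_{W(L^1)}.\tag{2.2}$$

The *oscillation* of a continuous function $g$ is the continuous function

$$\operatorname{osc}_\delta g(x)=\max_{|y|\le\delta}|g(x+y)-g(x)|,\qquad\delta\ge0 .$$

### 2.1. Shift-invariant spaces

Let $\Phi\in W_0(L^1)^{(r)}$, meaning that each $\phi_i$ lies in $W_0(L^1)$. By the Weierstrass test, the series in (1.1) converges uniformly on each unit cube, so its sum is continuous. By (2.1) and (2.2), the sum is bounded, and the map from $c$ to the sum is bounded from $\ell^p$ to $L^p$.

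Suppose that $P$ is a bounded projection from $L^p$ onto $V^p(\Phi)$. Then $V^p(\Phi)=\ker(I-P)$ is closed in $L^p$. By the open mapping theorem, there is a constant $B$ such that every $f\in V^p(\Phi)$ has a representation

$$f=\sum_kc_k\cdot\Phi(\cdot-k)\quad\text{with}\quad\|c\|_{\ell^p}\le B\|f\|_{L^p}.\tag{2.3}$$

With $K=B\|\Phi\|_{W(L^1)}$, inequality (2.2) now yields

$$\|f\|_{W(L^p)}\le K\|f\|_{L^p},\qquad f\in V^p(\Phi).\tag{2.4}$$

## 3. Main Results

### 3.1. The approximation-projection algorithms

**Definition 3.1.** A countable set $X=\{x_j:j\in J\}$ is *$\gamma$-dense* if $\operatorname{dist}(x,X)\le\gamma$ for all $x\in\mathbb R^d$.

**Definition 3.2.** A *bounded uniform partition of unity (BUPU) of size $\gamma$* for $X$ is a family of measurable functions $\beta_j\ge0$ such that $\sum_j\beta_j=1$, and $\beta_j(x)=0$ whenever $|x-x_j|>\gamma$.

A $\gamma$-dense set has a BUPU of every size $\gamma'>\gamma$: enumerate $X$ and assign each $x$ to the first $x_j$ within distance $\gamma'$. The theorems below therefore apply to every $\gamma$-dense set with $\gamma<\gamma_0$.

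We begin with a single averaging function $\psi\in L^1$. Write $\psi_a=a^{-d}\psi(\cdot/a)$ and

$$A_{X,a}f=\sum_{j\in J}\langle f,\psi_a(\cdot-x_j)\rangle\,\beta_j .$$

For bounded $f$ the samples are bounded, so this series converges absolutely at every point.

**Theorem 3.1** (Aldroubi, Sun and Tang). *Suppose that $\Phi\in W_0(L^1)^{(r)}$, that $P$ is a bounded projection from $L^p$ onto $V^p(\Phi)$, and that $\psi\in L^1$ has integral $1$. For each $\alpha\in(0,1)$ there are $\gamma_0,a_0>0$ and $C_1<\infty$ with the following property. Let $X$ have a BUPU of size $\gamma<\gamma_0$, let $0<a<a_0$, and put $A=A_{X,a}$. Then $A$ maps $V^p(\Phi)$ into $L^p$, and*

$$\|f-PAf\|_{L^p}\le\alpha\|f\|_{L^p},\qquad f\in V^p(\Phi).\tag{3.1}$$

*For every $f\in V^p(\Phi)$, the iterates*

$$f_1=PAf,\qquad f_{n+1}=f_n+PA(f-f_n)\tag{3.2}$$

*converge to $f$ uniformly, in $W(L^p)$ and in $L^p$, and*

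$$\|f-f_n\|_{L^p}\le\|f-f_n\|_{W(L^p)}\le C_1\alpha^n\|f-f_1\|_{W(L^p)}.\tag{3.3}$$

Since $A(f-f_n)=Af-Af_n$, the iterates depend on $f$ only through its samples.

If the averaging function varies with the sampling point, we use instead

$$A_Xf=\sum_{j\in J}\langle f,\psi_{x_j}\rangle\,\beta_j .$$

**Theorem 3.2** (Aldroubi, Sun and Tang). *Let $\Phi$ and $P$ be as in Theorem 3.1. For each $M\ge1$ and $\alpha\in(0,1)$ there are $\gamma_0,a_0>0$ and $C_1<\infty$ with the following property. Let $X$ have a BUPU of size $\gamma<\gamma_0$, let $0<a<a_0$, and suppose that*

$$\int\psi_{x_j}=1,\qquad\int|\psi_{x_j}|\le M,\qquad\operatorname{supp}\psi_{x_j}\subset x_j+[-a,a]^d\qquad(j\in J).\tag{3.4}$$

*Then all the conclusions of Theorem 3.1 hold with $A=A_X$.*

*Remark 3.1.* These statements contain Theorems 3.1 and 3.2 of [6]. That paper also assumes that $X$ is separated, that the averaging functions lie in $W(L^1)$, and that the shifts of $\Phi$ form a $p$-frame. We use none of these assumptions. Omitting the last one gives no new spaces, since by [5] it is equivalent to the closedness of $V^p(\Phi)$.

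*Remark 3.2.* The thresholds $\gamma_0$ and $a_0$ depend only on $\Phi$, $p$, $\|P\|$, $\alpha$, and $\psi$ or $M$. The dependence on $\|P\|$ is also present in [6], where it enters after (4.13).

In fact, unless $A$ maps $V^p(\Phi)$ into itself, the algorithm cannot succeed for all projections at once. Suppose that $f\in V^p(\Phi)$ and $Af\in L^p\setminus V^p(\Phi)$. Choose a bounded functional $\lambda$ that vanishes on $V^p(\Phi)$ and has $\lambda(Af)=1$. Then $g\mapsto Pg-\lambda(g)PAf$ is a bounded projection onto $V^p(\Phi)$ for which all the iterates (3.2) are zero.

### 3.2. Reconstruction from noisy data

The contraction estimate (3.1) also gives [6, Theorem 3.3], in which the data need not be the samples of any function.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.1 or Theorem 3.2, including $\gamma<\gamma_0$ and $a<a_0$, let $y\in\ell^p(J)$ and $h=\sum_jy_j\beta_j$. Then the iterates*

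$$f_1=Ph,\qquad f_{n+1}=f_1+(I-PA)f_n$$

*converge in $W(L^p)$ to the unique $f_\infty\in V^p(\Phi)$ satisfying $P(Af_\infty-h)=0$.*

### 3.3. Convergence rate

Let $\rho(A)$ denote the operator norm of $I-PA$ on $(V^p(\Phi),\|\cdot\|_{L^p})$. For smoother generators it can be bounded explicitly.

**Theorem 3.4.** *Let $\Phi$ and $P$ be as in Theorem 3.1, and let $X$ have a BUPU of size $\gamma\le1$. Assume also that $\Phi$ is locally Lipschitz with $\nabla\Phi\in W(L^1)$. Put $\Lambda=3^dB\|\nabla\Phi\|_{W(L^1)}$, with $B$ as in (2.3).*

(i) *If $\psi\in L^1$ has integral $1$ and $m_\eta=\int|t|^\eta|\psi(t)|\,dt<\infty$ for some $0<\eta\le1$, then*

$$\rho(A_{X,a})\le\|P\|\big(\Lambda\|\psi\|_{L^1}\,\gamma+\max\{2,\Lambda\}\,m_\eta\,a^\eta\big).$$

(ii) *If (3.4) holds and $\gamma+a\sqrt d\le1$, then*

$$\rho(A_X)\le\|P\|\,M\Lambda\,(\gamma+a\sqrt d).$$

*Remark 3.3.* The orders in $\gamma$ and $a$ are those of [6, Theorems 3.4 and 3.5]. The constants are different and are not always smaller.

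## 4. Proofs

### 4.1. Proof of Theorem 3.1

With $B$ as in (2.3), define the nondecreasing function

$$\omega(\delta)=B\,\|\operatorname{osc}_\delta\Phi\|_{W(L^1)}.$$

**Lemma 4.1** (cf. [3, 4]). *The function $\omega$ is finite, $\omega(\delta)\to0$ as $\delta\to0$, and*

$$\|\operatorname{osc}_\delta f\|_{L^p}\le\omega(\delta)\|f\|_{L^p},\qquad f\in V^p(\Phi).\tag{4.1}$$

*Proof.* If $N$ is an integer and $\delta\le N$, then

$$(\operatorname{osc}_\delta\Phi)^\#(k)\le2\sum_{l\in\{-N,\dots,N\}^d}\Phi^\#(k+l).$$

The right side is summable in $k$, so $\omega$ is finite. For each $k$ the left side tends to $0$ with $\delta$, because $\Phi$ is uniformly continuous on compact sets. Hence $\omega(\delta)\to0$ by dominated convergence.

Finally, (2.3) gives $\operatorname{osc}_\delta f\le\sum_k|c_k|\,(\operatorname{osc}_\delta\Phi)(\cdot-k)$. So (4.1) follows from (2.1) and (2.2). $\square$

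*Proof of Theorem 3.1.* Let $f\in V^p(\Phi)$. Since $\sum_j\beta_j=1$ and $\int\psi=1$, a change of variables gives

$$Af(x)-f(x)=\sum_j\beta_j(x)\int\big(f(x_j+at)-f(x)\big)\overline{\psi(t)}\,dt .$$

If $\beta_j(x)\ne0$, then $x_j+at$ is within distance $\gamma$ of $x+at$, whatever the value of $t$. Thus

$$|f(x_j+at)-f(x)|\le\operatorname{osc}_\gamma f(x+at)+|f(x+at)-f(x)| .$$

The right side does not depend on $j$, so the partition of unity sums out:

$$|Af(x)-f(x)|\le\int\Big(\operatorname{osc}_\gamma f(x+at)+|f(x+at)-f(x)|\Big)|\psi(t)|\,dt .$$

Fix $t$ and take $L^p$-norms in $x$. By (4.1), the first term in parentheses has norm at most $\omega(\gamma)\|f\|_{L^p}$, and the second has norm at most $\omega(a|t|)\|f\|_{L^p}$. The second also has norm at most $2\|f\|_{L^p}$. Minkowski's integral inequality gives

$$\|Af-f\|_{L^p}\le\Big(\omega(\gamma)\|\psi\|_{L^1}+\int\min\{2,\omega(a|t|)\}\,|\psi(t)|\,dt\Big)\|f\|_{L^p}.\tag{4.2}$$

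In particular $Af\in L^p$. The factor in parentheses tends to $0$ as $\gamma,a\to0$, by Lemma 4.1 and dominated convergence with majorant $2|\psi|$. Choose $\gamma_0$ and $a_0$ so that $\|P\|$ times this factor is at most $\alpha$ whenever $\gamma<\gamma_0$ and $a<a_0$. Since $f-PAf=P(f-Af)$, this proves (3.1).

The errors $e_n=f-f_n$ lie in $V^p(\Phi)$ and satisfy $e_{n+1}=e_n-PAe_n$. By (2.4), (3.1) and (2.1),

$$\|e_n\|_{W(L^p)}\le K\|e_n\|_{L^p}\le K\alpha^{n-1}\|e_1\|_{L^p}\le K\alpha^{n-1}\|e_1\|_{W(L^p)}.\tag{4.3}$$

Together with (2.1), this gives (3.3) with $C_1=K/\alpha$, and also uniform convergence. $\square$

### 4.2. Proof of Theorem 3.2

*Proof.* Put $\delta=\gamma+a\sqrt d$. If $\beta_j(x)\ne0$ and $u\in\operatorname{supp}\psi_{x_j}$, then $|u-x|\le\delta$. Hence, for $f\in V^p(\Phi)$,

$$|Af(x)-f(x)|\le\sum_j\beta_j(x)\int|f(u)-f(x)|\,|\psi_{x_j}(u)|\,du\le M\operatorname{osc}_\delta f(x).$$

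By (4.1),

$$\|Af-f\|_{L^p}\le M\,\omega(\gamma+a\sqrt d)\,\|f\|_{L^p}.\tag{4.4}$$

Choose $\gamma_0,a_0>0$ with $\|P\|M\omega(\gamma_0+a_0\sqrt d)\le\alpha$. Then (3.1) holds, and (4.3) follows as before. $\square$

### 4.3. Proof of Theorem 3.3

*Proof.* For $p=\infty$ the function $h$ is bounded. For $p<\infty$, convexity gives $|h|^p\le\sum_j|y_j|^p\beta_j$, and $\int\beta_j\le(2\gamma)^d$. So $h\in L^p$ in both cases.

By (3.1), the map $g\mapsto Ph+(I-PA)g$ is a contraction of the Banach space $V^p(\Phi)$. Its iterates converge in $L^p$ to its unique fixed point, and by (2.4) they also converge in $W(L^p)$. The fixed point equation is $P(Ag-h)=0$. $\square$

### 4.4. Proof of Theorem 3.4

*Proof.* On the cube $k+[-1,2]^d$, the function $\Phi$ has Lipschitz constant at most $\sum_{l\in\{-1,0,1\}^d}(\nabla\Phi)^\#(k+l)$. Summing over $k$ gives $\omega(\delta)\le\Lambda\delta$ for $\delta\le1$. Consequently $\min\{2,\omega(s)\}\le\max\{2,\Lambda\}s^\eta$ for all $s\ge0$. Insert these bounds in (4.2) and (4.4), which hold for all $\gamma,a>0$, and use $f-PAf=P(f-Af)$. $\square$

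## References

[1] E. Acosta-Reyes, A. Aldroubi and I. Krishtal. On stability of sampling-reconstruction models. arXiv:0705.4309, 2007.

[2] A. Aldroubi. Non-uniform weighted average sampling and reconstruction in shift-invariant and wavelet spaces. *Appl. Comput. Harmon. Anal.*, 13:151–161, 2002.

[3] A. Aldroubi and H. G. Feichtinger. Exact iterative reconstruction algorithm for multivariate irregularly sampled functions in spline-like spaces: the $L^p$-theory. *Proc. Amer. Math. Soc.*, 126(9):2677–2686, 1998.

[4] A. Aldroubi and K. Gröchenig. Nonuniform sampling and reconstruction in shift-invariant spaces. *SIAM Rev.*, 43(4):585–620, 2001.

[5] A. Aldroubi, Q. Sun and W.-S. Tang. $p$-frames and shift invariant subspaces of $L^p$. *J. Fourier Anal. Appl.*, 7(1):1–21, 2001.

[6] A. Aldroubi, Q. Sun and W.-S. Tang. Nonuniform average sampling and reconstruction in multiply generated shift-invariant spaces. *Constr. Approx.*, 20:173–189, 2004. Numbering refers to the version of February 18, 2003.

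[7] A. Aldroubi, Q. Sun and W.-S. Tang. Convolution, average sampling, and a Calderon resolution of the identity for shift-invariant spaces. *J. Fourier Anal. Appl.*, 11(2):215–244, 2005.

[8] H. G. Feichtinger. The concept of Wiener amalgam spaces. arXiv:2606.29217, 2026.

[9] H. G. Feichtinger and K. Gröchenig. Iterative reconstruction of multivariate band-limited functions from irregular sampling values. *SIAM J. Math. Anal.*, 23(1):244–261, 1992.

[10] H. Führ and K. Gröchenig. Sampling theorems on locally compact groups from oscillation estimates. arXiv:math/0509178, 2005.

[11] W. Gao, L. Hu, X. Sun and X. Zhou. Quasi-interpolation with random sampling centers. arXiv:2512.19988, 2025.

[12] K. Gröchenig. Reconstruction algorithms in irregular sampling. *Math. Comp.*, 59:181–194, 1992.

[13] M. Z. Nashed and Q. Sun. Sampling and reconstruction of signals in a reproducing kernel subspace of $L^p(\mathbb R^d)$. *J. Funct. Anal.*, 258:2422–2452, 2010.

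[14] M. Z. Nashed, Q. Sun and J. Xian. Convolution sampling and reconstruction of signals in a reproducing kernel subspace. *Proc. Amer. Math. Soc.*, 141(6):1995–2007, 2013.

[15] W. Sun and X. Zhou. Average sampling in spline subspaces. *Appl. Math. Lett.*, 15:233–237, 2002.

[16] Q. Zhang. Nonuniform average sampling in multiply generated shift-invariant subspaces of mixed Lebesgue spaces. arXiv:1806.05055, 2018.
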